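# A SHARP COMPUTATIONAL LIMIT FOR SUFFICIENT DIMENSION REDUCTION WITH GAUSSIAN PREDICTORS MISSING AT RANDOM

Claude

*Autonomous unpublished manuscript*

*Abstract:* A *missing at random* mechanism drops out of the likelihood, which suggests that the central subspace can be estimated without modeling the missingness. We show that this can be statistically possible and yet computationally impossible. We consider $p$ independent standard normal predictors and a categorical response whose class probabilities are $L$-Lipschitz and bounded below. Each predictor is missing with conditional probability at most $\eta$, and each case is complete with conditional probability at least one half. Let $\lambda$ be the size of the nonzero sliced inverse regression (SIR) eigenvalues, and put $\kappa=\eta L/(2\sqrt\lambda)$. Suppose that $\eta\ge 1/p$ and that $\eta$, $\eta L^2$ and $\lambda/(\eta L^2)$ decay polynomially in $p$. Assuming that continuous learning with errors is hard, we prove that every polynomial-time estimator has worst-case error at least $\{1-o(1)\}\min(\kappa,1)$ at every polynomial sample size. For statistical query estimators no hardness assumption is needed. At large polynomial sample sizes, SIR with nonparametric imputation attains this bound, with the exact constant when $\kappa\to0$ or the number of classes exceeds the structural dimension by one. An exhaustive likelihood search has error of smaller order. When $\lambda$ exceeds a constant multiple of $\eta L^2$, an iterated imputation removes the barrier in polynomial time.

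*Key words and phrases:* Central subspace, computational lower bound, ignorability, missing at random, nonparametric imputation, sliced inverse regression.

## 1. Introduction

Regressions with many predictors are often analyzed by first replacing the predictors with a few linear combinations. Sufficient dimension reduction (SDR, Cook (1998)) does this without a parametric model. Its target is the *central subspace* $\mathcal S_{Y|\mathbf x}$, the smallest subspace such that the response $Y$ depends on $\mathbf x=(X_1,\ldots,X_p)^{\rm T}$ only through the projection of $\mathbf x$ onto it. Its dimension $K$ is the *structural dimension*. With complete data, sliced inverse regression (SIR, Li (1991)) needs only slice means and one eigendecomposition. Its error is of the optimal order $\{p/(n\lambda)\}^{1/2}$, where $\lambda$ is the smallest nonzero SIR eigenvalue (Lin et al. (2021)).

When predictors are missing, one would like a method that remains both model-free and easy to compute. Li and Lu (2008) used inverse probability weighting with parametric models for the missingness. Zhu, Wang, and Zhu (2012) introduced a nonparametric imputation that is consistent when the missingness depends on $Y$ alone. When it also depends on completely observed predictors they turned to parametric imputation, and regarded the loss of the model-free character as the price of the more complicated mechanism. They also reported that nonparametric imputation did well in simulations where its assumption was false. Yang and Wang (2019) later obtained root-$n$ consistency by reducing the dimension before imputing.

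The general *missing at random* (MAR) assumption of Rubin (1976) lets the missingness depend on whichever values happen to be observed. This generality is needed when no predictor is always observed, as in the horse colic data of Zhu, Wang, and Zhu (2012). Such a mechanism cancels from the likelihood, and Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) used this fact to obtain nonparametric convergence rates. It is natural to expect that a feasible model-free SDR method exists as well, and only remains to be found.

In this paper we show that in general it does not, and we determine how much accuracy is lost. We work with standard normal predictors and a response with $H$ classes whose probabilities are $L$-Lipschitz and bounded below. Each predictor is missing with conditional probability at most $\eta$, and each case is complete with conditional probability at least $1/2$. The answer is governed by
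$$\kappa=\frac{\eta L}{2\sqrt\lambda}.$$
There are three main findings. The first two concern the regime (4.1), in which $\eta\ge1/p$ and $\eta$, $\eta L^2$ and $\lambda/(\eta L^2)$ decay polynomially in $p$.

1. Under a standard hardness assumption from lattice cryptography, no polynomial-time estimator has worst-case error asymptotically below $\min(\kappa,1)$, whatever the polynomial sample size. An exhaustive likelihood search has no such limit, and neither has SIR with complete data.
2. The nonparametric imputation of Zhu, Wang, and Zhu (2012), with the predictor covariance taken as known, attains this limit at large polynomial sample sizes. If $H=K+1$ or $\kappa\to0$, it attains the exact constant. Thus an estimator that is inconsistent under general MAR is asymptotically minimax among all polynomial-time estimators.
3. The restriction on $\lambda$ is nearly necessary. If $\lambda$ exceeds a constant multiple of $\eta L^2$, an iterated imputation is consistent and runs in polynomial time, with no model for the missingness and no parametric model for the regression.

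Several lines of work are close to the first finding. Verchand et al. (2026) and Diakonikolas, Kane, and Pittas (2026) established computational gaps, for restricted classes of algorithms, when a fraction of the data is missing *not* at random. Caramanis, Kalavasis, and Kouridakis (2026) studied that contamination model with general missing patterns. Our mechanisms, by contrast, are exactly ignorable. With complete data, Song, Zadik, and Bruna (2021) and Damian et al. (2024) gave hardness results for single-index models whose signal is invisible to SIR. In our class SIR succeeds on the complete data, so the whole difficulty is created by the missingness.

Our construction borrows the periodic link of Song, Zadik, and Bruna (2021). It also uses an idea of Robins and Ritov (1997): a missingness probability and a regression function can oscillate together in a way that the analyst cannot see. The use of reductions to obtain statistical lower bounds follows Berthet and Rigollet (2013), and the use of rejection sampling within them follows Brennan, Bresler, and Huleihel (2018).

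Section 2 bounds the error of nonparametric imputation under general MAR. Section 3 treats the likelihood estimator and the iterated imputation. The lower bound, which is the main result, is in Section 4, and Section 5 discusses its scope. All proofs are collected in the Appendix.

## 2. SIR with Nonparametric Imputation

### 2.1. A brief review

Let $Y\in\{1,\ldots,H\}$ be a class or slice label. Put $p_h=P(Y=h)$ and $\mathbf m_h=E(\mathbf x\mid Y=h)$. For standardized predictors, SIR estimates the column space of $\mathbf M=\sum_hp_h\mathbf m_h\mathbf m_h^{\rm T}$.

Let $\boldsymbol\delta\in\{0,1\}^p$ indicate the observed predictors, and for a pattern $r\in\{0,1\}^p$ write $\mathbf x_r=(X_k:r_k=1)$. The data are $n$ independent copies of $O=(\boldsymbol\delta,\mathbf x_{\boldsymbol\delta},Y)$. The MAR assumption is
$$P(\boldsymbol\delta=r\mid\mathbf x,Y=h)=\pi_r(\mathbf x_r,h),\qquad r\in\{0,1\}^p, \tag{2.1}$$
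where the $\pi_r$ are unknown measurable functions. Both mechanisms of Zhu, Wang, and Zhu (2012) are special cases. We write $q_k(\mathbf x,h)=P(\delta_k=0\mid\mathbf x,Y=h)$.

For $0\le\eta\le1/2$, $L\ge1$ and $\lambda>0$, let $\mathcal P=\mathcal P(\eta,L,\lambda)$ be the class of distributions that satisfy the following conditions.

(1) $\mathbf x\sim N(0,I_p)$ and $P(Y=h\mid\mathbf x)=g_h(\Gamma^{\rm T}\mathbf x)$, where $\Gamma$ is $p\times K$ with orthonormal columns and $g_h\ge1/(2H)$.

(2) $\sum_h\{g_h(s)-g_h(t)\}^2/p_h\le L^2|s-t|^2$ for all $s,t\in\mathbb R^K$.

(3) $\mathbf M$ has $K$ eigenvalues in $[\lambda,2\lambda]$.

(4) Assumption (2.1) holds, $q_k\le\eta$ for all $k$, and $\pi_{(1,\ldots,1)}\ge1/2$.

Under these conditions $\mathcal S_{Y|\mathbf x}={\rm span}(\Gamma)={\rm span}(\mathbf M)$. The integers $K$ and $H\ge K+1$ are fixed and known, and $C$ denotes constants that depend only on them. For $K$-dimensional subspaces with projection matrices $P_1$ and $P_2$, we use the metric
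$$D(\mathcal S_1,\mathcal S_2)=\{1-{\rm tr}(P_1P_2)/K\}^{1/2}\in[0,1].$$
Thus $1-D^2$ is the trace correlation of Ferré (1998). The risk of an estimator is $R(\widehat{\mathcal S})=\sup_{\mathcal P}E\,D(\widehat{\mathcal S},\mathcal S_{Y|\mathbf x})$.

### 2.2. Nonparametric imputation

For a categorical response, nonparametric imputation replaces a missing $X_k$ by the mean of the observed values of $X_k$ in the same class, or by zero if there are none. Let $\widehat p_h$ and $\widehat{\mathbf m}_h$ be the class frequencies and class means of the completed data, and let $\widehat{\mathbf m}=\sum_h\widehat p_h\widehat{\mathbf m}_h$. The estimator $\widehat{\mathcal S}_{NP}$ is spanned by the $K$ leading eigenvectors of
$$\sum_h\widehat p_h(\widehat{\mathbf m}_h-\widehat{\mathbf m})(\widehat{\mathbf m}_h-\widehat{\mathbf m})^{\rm T}.$$

### 2.3. Risk under general MAR

**Theorem 1.** *Under Conditions* (1)–(4),
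$$R(\widehat{\mathcal S}_{NP})\le\kappa+C\Big\{\kappa^2\,\mathbf 1(H>K+1)+\eta+\sqrt{\frac p{n\lambda}}\Big\}.$$

Every coordinate of $\widehat{\mathbf m}_h$ may be biased, yet the total bias does not grow with $p$. The reason is that under (2.1) the probability $q_k$ cannot depend on $X_k$ itself. This is in line with the robustness that Zhu, Wang, and Zhu (2012) observed numerically.

## 3. Likelihood and Iterated Imputation

Let $\Theta=\{u\in\mathbb R^H:u_h\ge1/(2H),\ \sum_hu_h=1\}$. For $f:\mathbb R^p\to\mathbb R^H$ and an observation $O=(r,\mathbf x_r,h)$, let $\bar f(O)$ be the average of $f_h(\mathbf x)$ over independent standard normal values of the missing coordinates. If $f$ takes values in $\Theta$, its log-likelihood is $\ell_n(f)=\sum_i\log\bar f(O_i)$, up to a term that does not involve $f$.

For $n\ge2$, put $T=(2\log n)^{1/2}$ and $m=\lceil(nL^2)^{1/(K+2)}\rceil$. Divide $[-T,T]^K$ into $m^K$ equal cubes, and treat its complement as one more cell. Let $\mathcal G_n$ consist of the functions from $\mathbb R^K$ to $\Theta$ that are constant on each cell. We write
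$$\rho_n=(\log n)^{1/2}(L^K/n)^{1/(K+2)}.$$

**Exhaustive likelihood search:** Let $\mathcal N$ be a $1/(nL)$-net, in the Frobenius norm, of the $p\times K$ matrices with orthonormal columns, with $|\mathcal N|\le(CnL)^{pK}$. Maximize $\ell_n$ over the functions $\tilde g(\tilde\Gamma^{\rm T}\mathbf x)$ with $\tilde\Gamma\in\mathcal N$ and $\tilde g\in\mathcal G_n$. Let $\widehat{\mathcal S}_{ML}$ be the span of the maximizing matrix.

**Theorem 2.** *Under Conditions* (1)–(4),
$$R(\widehat{\mathcal S}_{ML})\le C\lambda^{-1/2}\Big\{\sqrt{p\log(nL)/n}+\rho_n\Big\}.$$

This is a standard sieve bound, in the spirit of Zou et al. (2026), and we include it as a benchmark. It does not involve $\eta$, but the search takes time exponential in $p$.

**Iterated imputation:** Split the sample into $2\lceil\log_2n\rceil$ parts of size $n'=\lfloor n/(2\lceil\log_2n\rceil)\rfloor$. Start from any $p\times K$ matrix $\tilde\Gamma$ with orthonormal columns, and repeat the following $\lceil\log_2n\rceil$ times.

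1. On a fresh part, maximize the likelihood of $\tilde g(\tilde\Gamma^{\rm T}\mathbf x)$ over $\tilde g\in\mathcal G_{n'}$, with $\tilde\Gamma$ fixed.
2. On another fresh part, replace the missing values by their conditional means under the fitted model, given $Y$ and the observed predictors. Call the completed vectors $\widehat{\mathbf x}_i$.
3. Replace $\tilde\Gamma$ by the $K$ leading left singular vectors of the matrix with columns $\sum_i\widehat{\mathbf x}_i\mathbf 1(Y_i=h)/n'$, for $h=1,\ldots,H$.

Let $\widehat{\mathcal S}_{IT}$ be the span of the last $\tilde\Gamma$.

**Theorem 3.** *There is a constant $c>0$, depending only on $K$ and $H$, such that under Conditions* (1)–(4), *if $\eta L^2\le c\lambda$ and $n'\ge2$, then*
$$R(\widehat{\mathcal S}_{IT})\le C\lambda^{-1/2}\Big\{\sqrt{p/n'}+\sqrt\eta\,\rho_{n'}\Big\}.$$
*A randomized implementation that satisfies this bound runs in time polynomial in $n$, $p$ and $L$.*

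The iteration is related to the EM algorithm (Dempster, Laird, and Rubin (1977)). We analyze it by contraction with sample splitting, as in Balakrishnan, Wainwright, and Yu (2017). Here the contraction is global, so no preliminary estimate is required.

## 4. The Limit of Polynomial-Time Estimation

### 4.1. The computational model

An estimator or a test is *polynomial-time* if it is computed by randomized circuits of polynomial size. As usual, real numbers are handled to polynomially many bits. We use the continuous learning with errors (CLWE) problem of Bruna et al. (2021).

**CLWE assumption.** Let $w$ be uniform on the unit sphere of $\mathbb R^d$. In the *planted* case one observes pairs $(Z,\vartheta)$, independent given $w$, where
$$\vartheta=d\,w^{\rm T}Z+d^{-2}\xi\pmod{2\pi},$$
and $Z\sim N(0,I_d)$ and $\xi\sim N(0,1)$ are independent. In the *null* case $\vartheta$ is uniform on $[0,2\pi)$ and independent of $Z$. For every test of size polynomial in $d$, the difference between its acceptance probabilities in the two cases tends to zero as $d\to\infty$.

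Bruna et al. (2021) showed that solving this problem efficiently would give an efficient quantum algorithm for approximating worst-case lattice problems within polynomial factors. Gupte, Vafa, and Vaikuntanathan (2022) gave a classical reduction to CLWE from ordinary learning with errors.

We also consider *statistical query* estimators (Feldman et al. (2017)). Such an estimator adaptively chooses functions $\psi$ with $|\psi|\le1$, and receives $E\psi(O)$ up to a given tolerance. Its computing time is unrestricted, and its risk is taken over the least favorable admissible answers.

### 4.2. Asymptotic properties

Fix $0<\varepsilon<1/2$. We let $p\to\infty$ with
$$p^{-1}\le\eta\le p^{-\varepsilon},\qquad1\le L\le\eta^{-1/2+\varepsilon},\qquad p^{-1/\varepsilon}\le\lambda\le\eta^{1+2\varepsilon}L^2, \tag{4.1}$$
and write $\kappa_0=\min(\kappa,1)$.

**Theorem 4.** *Suppose that* (4.1) *holds, and fix any $a>0$. Then*
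$$R(\widehat{\mathcal S})\ge\{1-o(1)\}\kappa_0$$
*in each of the following cases.*

(i) *The CLWE assumption holds, $n\le p^a$, and $\widehat{\mathcal S}$ is a polynomial-time estimator.*

(ii) *$\widehat{\mathcal S}$ is a statistical query estimator that makes at most $\exp(p^{\varepsilon^2/25})$ queries with tolerance $p^{-a}$.*

*The bound remains true if $\mathcal P$ is restricted to mechanisms that do not depend on $Y$ and delete at most one predictor from each case.*

Under (4.1) we have $\eta=o(\kappa_0)$, so Theorems 1, 2 and 4 give the following.

**Corollary 1.** *Suppose that* (4.1) *and the CLWE assumption hold, and that $H=K+1$ or $\kappa\to0$. Let $n$ be bounded by a power of $p$, and large enough that $p\log p/n+\rho_n^2=o(\lambda\kappa_0^2)$. Then*
$$R(\widehat{\mathcal S}_{NP})=\{1+o(1)\}\kappa_0,\qquad R(\widehat{\mathcal S}_{ML})=o(\kappa_0),$$
*and $\liminf R(\widehat{\mathcal S})/R(\widehat{\mathcal S}_{NP})\ge1$ for every polynomial-time estimator $\widehat{\mathcal S}$.*

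Every sufficiently large power of $p$ is an admissible sample size. Without the condition on $H$ or $\kappa$, nonparametric imputation is still optimal up to a constant factor.

**Remark 1.** The upper limit for $\lambda$ in (4.1) is sharp up to the factor $\eta^{2\varepsilon}$. Once $\lambda\ge\eta L^2/c$, Theorem 3 gives a polynomial-time estimator with risk $o(\kappa_0)$ at a polynomial sample size.

**Example 1.** Take a binary response with $K=L=1$, $\eta=p^{-1/10}$ and $\lambda=\eta^2/4$, so that $\kappa=1$. With $n=\lceil p^{13/10}\rceil$, SIR on the complete data is consistent, by Theorem 1 with $\eta=0$. So is the likelihood search on the incomplete data. Yet under the CLWE assumption, the worst-case expected trace correlation of every polynomial-time estimator tends to zero, even with $n=p^{100}$. If instead $\lambda=\eta^2$, the best polynomial-time risk tends to exactly $1/2$.

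### 4.3. The idea of the proof

The link is a weak linear trend plus a small, rapid wave. Deleting one predictor barely changes the phase of the wave, so a MAR mechanism can read that phase from the other predictors and oscillate along with it. We hide a CLWE direction in the index. An efficient procedure then sees only the distribution averaged over the phase.

The mechanism is designed so that this average is a regression with a different index and with predictors *missing completely at random* (MCAR). The identity is exact outside a negligible tail event, which allows every polynomial sample size. A nearly triangular wave uses the whole Lipschitz constant, which yields the sharp constant. The remaining difficulty is that the mechanism itself depends on the hidden direction. We handle this by constructing unbiased estimates of polynomials in that direction, multiplied by harmonics of the phase, from the CLWE observations.

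## 5. A Brief Discussion

Theorem 2 shows that parametric modeling is not a necessary price for a general MAR mechanism in the present setting. Theorem 4 shows that there is nevertheless a price in the regime (4.1), which must be paid either in bias or in computing time. It applies to every polynomial-time version of weighting, multiple imputation or EM.

Zhu, Wang, and Zhu (2012) asked how to check whether the missingness depends on the response alone. Our proof gives a partial negative answer. Under the CLWE assumption, no polynomial-time test can separate one particular MCAR distribution from the family of MAR distributions that we construct, although the imputation bias is nearly maximal on that family.

Our upper bounds use normal predictors with known covariance, whereas the lower bound passes automatically to any larger class. The lower bound requires a vanishing missing rate and a weak signal. Its mechanisms depend on predictors that can themselves be missing, so it does not apply when the missingness depends only on always observed variables. The rates in Theorems 2 and 3 are slower than root-$n$ for fixed $p$. We do not know the best polynomial-time risk when $\eta$, $L$ and $\lambda$ are fixed and $\eta L^2>c\lambda$.

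## Appendix

Three lemmas precede the proofs of the theorems. We write $\|\cdot\|_F$ for the Frobenius norm and $\sigma_K$ for the $K$-th largest singular value.

**Lemma A.1.** Let $A$ have a $K$-dimensional column space $\mathcal S$, with $\sigma_K(A)\ge a_0>0$. Let $\widehat{\mathcal S}$ be spanned by $K$ leading left singular vectors of $\widehat A$, and put $t=\|\widehat A-A\|_F/(a_0\sqrt K)$. Then $D(\widehat{\mathcal S},\mathcal S)\le\min(2t,\ t+4\sqrt Kt^2)$. If ${\rm rank}(\widehat A)\le K$, then $D(\widehat{\mathcal S},\mathcal S)\le t$.

**Proof of Lemma A.1.** Let $\widehat P$ project onto $\widehat{\mathcal S}$. Every matrix $A'$ with column space $\mathcal S$ satisfies
$$\|(I-\widehat P)A'\|_F\ge\sigma_K(A')\sqrt K\,D(\widehat{\mathcal S},\mathcal S). \tag{A.1}$$
By the Eckart–Young theorem, $\|(I-\widehat P)\widehat A\|_F\le\|\widehat A-A\|_F$, and the left side vanishes if ${\rm rank}(\widehat A)\le K$. Taking $A'=A$ gives the bounds $2t$ and $t$.

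Let $V$ contain the corresponding $K$ right singular vectors of $\widehat A$. Then $(I-\widehat P)\widehat AV=0$, and Weyl's inequality gives $\sigma_K(AV)\ge a_0(1-2\sqrt Kt)$. If $4\sqrt Kt\le1$, taking $A'=AV$ gives $D\le t/(1-2\sqrt Kt)\le t+4\sqrt Kt^2$. Otherwise $2t\le t+4\sqrt Kt^2$. ∎

Write $f^0(\mathbf x)=g(\Gamma^{\rm T}\mathbf x)$ and $\|f\|^2=\sum_hEf_h^2(\mathbf x)$, where the expectation is over $\mathbf x$ only.

**Lemma A.2.** Suppose Conditions (1)–(4) hold. Let $\mathcal N$ be any fixed finite set of $p\times K$ matrices with orthonormal columns. Let $\widehat f$ maximize $\ell_n$, to within one, over the functions $\tilde g(\tilde\Gamma^{\rm T}\mathbf x)$ with $\tilde\Gamma\in\mathcal N$ and $\tilde g\in\mathcal G_n$. Then
$$E\|\widehat f-f^0\|\le C\Big\{L\min_{\tilde\Gamma\in\mathcal N}D({\rm span}\,\tilde\Gamma,\mathcal S_{Y|\mathbf x})+\rho_n+\sqrt{\log|\mathcal N|/n}\Big\}.$$

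**Proof of Lemma A.2.** Let $\Lambda$ be the measure on observations whose density at $(r,\mathbf x_r,h)$ is $\pi_r(\mathbf x_r,h)$ times the standard normal density of $\mathbf x_r$. Because $\sum_r\pi_r=1$, the measure $\bar f\,d\Lambda$ is a probability for every $\Theta$-valued $f$. For $f=f^0$ it is the law of $O$. Keeping only the complete pattern for the lower bound, and using Jensen's inequality for the upper bound, we obtain
$$\tfrac12\|f-f^0\|^2\le\int(\bar f-\bar f^0)^2d\Lambda\le\int\overline{(f-f^0)^2}\,d\Lambda=\|f-f^0\|^2. \tag{A.2}$$
All these densities lie in $[1/(2H),1]$. Hence $\log\{\bar f^0(O)/\bar f(O)\}$ is bounded, and its mean and second moment are both within constant factors of $\|f-f^0\|^2$.

Rounding the cell values to a $1/n$-net of $\Theta$ changes $\ell_n$ by at most $C$. It leaves a finite class of log-cardinality at most $\log|\mathcal N|+Cm^K\log n$. Put $b_n=\rho_n^2+\log|\mathcal N|/n$, and note that $m^K\log n\le Cn\rho_n^2$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ all candidates $f$ satisfy
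$$C^{-1}\|f-f^0\|^2-Cb_n\le n^{-1}\{\ell_n(f^0)-\ell_n(f)\}\le C\|f-f^0\|^2+Cb_n.$$
On this event, $\|\widehat f-f^0\|^2\le C(\inf_f\|f-f^0\|^2+b_n)$.

For $\tilde\Gamma\in\mathcal N$, the map $t\mapsto g(\Gamma^{\rm T}\tilde\Gamma t)$ is $L$-Lipschitz, and
$$\|g(\Gamma^{\rm T}\tilde\Gamma\tilde\Gamma^{\rm T}\mathbf x)-f^0\|\le L\sqrt K\,D({\rm span}\,\tilde\Gamma,\mathcal S_{Y|\mathbf x}).$$
Replacing this map by one of its values on each cell adds at most $C(LT/m+n^{-1/2})\le C\rho_n$. Since $\|\widehat f-f^0\|$ is bounded, the lemma follows. ∎

For a $2\pi$-periodic function of one or several variables, let $\langle\cdot\rangle$ denote its average over a period.

**Lemma A.3.** For $0<\zeta\le1/10$, there are $2\pi$-periodic $C^\infty$ functions $S$, $U_0$ and $U_1$ with average zero, and a constant $c_*\in[1-\zeta,1]$, with the following properties. The function $S$ is odd, $|S'|\le1$, $|U_0|\le1$, and for $|t|\le\zeta/2$,
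$$\langle S(\cdot)U_0(\cdot-t)\rangle=c_*t,\qquad\langle S(\cdot)U_1(\cdot-t)\rangle=1.$$

**Proof of Lemma A.3.** We specify functions on $[-\pi/2,\pi/2]$ and extend them so that a shift by $\pi$ changes the sign. Let $S$ be the extension of $\theta\mapsto\theta$, convolved with a smooth even density supported on $[-\zeta/2,\zeta/2]$. Then $S(\theta)=\theta$ for $|\theta|\le(\pi-\zeta)/2$.

On $[-\pi/2,\pi/2]$, let $U_0$ be smooth, even and $[0,1]$-valued, equal to one for $|\theta|\le(\pi-3\zeta)/2$ and to zero for $|\theta|\ge\pi/2-\zeta$. Let $U_1(\theta)$ be a multiple of $\theta U_0(\theta)$ there. For either function $U$ and $|t|\le\zeta/2$,
$$\langle S(\cdot)U(\cdot-t)\rangle=\frac1\pi\int_{-\pi/2}^{\pi/2}(\theta+t)U(\theta)\,d\theta.$$
For $U_0$ this equals $c_*t$, with $1-3\zeta/\pi\le c_*\le1$. For $U_1$ it does not depend on $t$, and we choose the multiple so that it equals one. ∎

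**Proof of Theorem 1.** We may assume that $\kappa\le1$ and $p\le n\lambda$. The function $q_k=\sum_{r:r_k=0}\pi_r$ does not depend on $X_k$. Stein's identity in the $k$-th coordinate therefore gives
$$E(\delta_kX_k\mid Y=h)=p_h^{-1}E[\{1-q_k(\mathbf x,h)\}\partial_kf_h^0(\mathbf x)]=(1-\eta/2)m_{hk}+e_{hk},$$
where $m_{hk}$ is the $k$-th entry of $\mathbf m_h$ and $e_{hk}=p_h^{-1}E[\{\eta/2-q_k(\mathbf x,h)\}\partial_kf_h^0(\mathbf x)]$. Let $\Gamma_k$ be the $k$-th row of $\Gamma$. Since $|\eta/2-q_k|\le\eta/2$, Condition (2) yields
$$\sum_hp_he_{hk}^2\le\frac{\eta^2}4E\sum_h\frac{(\partial_kf_h^0)^2}{p_h}\le\frac{\eta^2L^2}4|\Gamma_k|^2,\qquad\text{and}\quad\sum_k|\Gamma_k|^2=K.$$

Let $\tilde m_{hk}=E(X_k\mid\delta_k=1,Y=h)$. Let $A$, $\tilde A$ and $\widehat A_0$ have columns $p_h^{1/2}\mathbf m_h$, $p_h^{1/2}\tilde{\mathbf m}_h$ and $\widehat p_h^{1/2}\widehat{\mathbf m}_h$, respectively. Dividing the first display by $P(\delta_k=1\mid Y=h)\in[1-\eta,1]$ and using Condition (3), we find
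$$\|\tilde A-A\|_F\le(1+2\eta)\sqrt K\,\eta L/2+\eta\sqrt{2K\lambda}\le\sqrt{K\lambda}\,(\kappa+4\eta).$$

Given the number of cases with $\delta_k=1$ and $Y=h$, the entry $\widehat m_{hk}$ is an average of independent variables with mean $\tilde m_{hk}$. This event has probability at least $1/(4H)$ for each case, so their second moment is at most $4H$. It follows that $E\|\widehat A_0-\tilde A\|_F^2\le Cp/n$.

Put $s=(p_h^{1/2})$, $\widehat s=(\widehat p_h^{1/2})$ and $\widehat A=\widehat A_0(I-\widehat s\widehat s^{\rm T})$. The matrix that defines $\widehat{\mathcal S}_{NP}$ is $\widehat A\widehat A^{\rm T}$, and ${\rm rank}(\widehat A)\le H-1$. Since $As=0$ and $A$ has operator norm at most one,
$$\|\widehat A-A\|_F\le\|\widehat A_0-A\|_F+|\widehat s-s|,\qquad E|\widehat s-s|^2\le C/n.$$
Lemma A.1 with $a_0=\sqrt\lambda$ completes the proof. ∎

**Proof of Theorem 2.** The matrix $A_1$ with columns $E\{\mathbf xf_h^0(\mathbf x)\}=p_h\mathbf m_h$ spans $\mathcal S_{Y|\mathbf x}$, and $\sigma_K(A_1)\ge\{\lambda/(2H)\}^{1/2}$. The same matrix computed from $\widehat f$ has its columns in $\widehat{\mathcal S}_{ML}$. By Bessel's inequality, the two matrices differ by at most $\|\widehat f-f^0\|$ in the Frobenius norm. Hence (A.1) gives $D(\widehat{\mathcal S}_{ML},\mathcal S_{Y|\mathbf x})\le C\lambda^{-1/2}\|\widehat f-f^0\|$, and Lemma A.2 applies. ∎

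**Proof of Theorem 3.** For a $\Theta$-valued $f$, let $\widehat{\mathbf x}_f(O)$ be the vector completed under $f$. At $O=(r,\mathbf x_r,h)$, its imputed part is $E\{\mathbf x_{1-r}f_h(\mathbf x)\mid\mathbf x_r\}/\bar f(O)$. By (2.1), $\widehat{\mathbf x}_{f^0}(O)=E(\mathbf x\mid O)$.

Put $\mathbf v=\widehat{\mathbf x}_f-\widehat{\mathbf x}_{f^0}$. The denominators are at least $1/(2H)$, so Bessel's inequality in the missing coordinates gives
$$|\mathbf v|^2\le C\,\overline{(f-f^0)^2}(O),\qquad E|\widehat{\mathbf x}_f|^2\le Cp.$$
By (A.2), $E|\mathbf v|^2\le C\|f-f^0\|^2$. The vector $\mathbf v$ vanishes in the observed coordinates. Thus, for every unit vector $u$,
$$|E\{u^{\rm T}\mathbf v\,\mathbf 1(Y=h)\}|\le\Big\{E\sum_ku_k^2(1-\delta_k)\Big\}^{1/2}(E|\mathbf v|^2)^{1/2}\le C\sqrt\eta\,\|f-f^0\|.$$
Given the fitted $f$, the matrix in the third step of the iteration therefore has expected Frobenius distance at most $C\{\sqrt\eta\|f-f^0\|+(p/n')^{1/2}\}$ from $A_1$.

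Let $D_t$ be the loss after round $t$. We apply Lemma A.2 conditionally, with $\mathcal N=\{\tilde\Gamma\}$, and then Lemma A.1. This gives
$$ED_t\le C(\eta L^2/\lambda)^{1/2}ED_{t-1}+C\lambda^{-1/2}\{(p/n')^{1/2}+\sqrt\eta\,\rho_{n'}\}.$$
For small $c$ the first coefficient is at most $1/2$. The starting value then contributes at most $1/n$, and the risk bound follows because $\lambda\le1$.

The first step of the iteration maximizes a concave function of $H(m^K+1)$ variables over a product of simplices. Its coefficients, and the imputed values, are obtained from Gaussian integrals whose integrands have bounded variance. Polynomially many Monte Carlo draws evaluate all these integrals within any prescribed inverse power of $npL$, with probability at least $1-n^{-2}$. This suffices to maximize the likelihood to within one and to compute the completed vectors to within $1/n$. The bound is unchanged. ∎

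**Proof of Theorem 4.** Fix $0<\zeta\le1/10$. We prove the bound $\{1-5\zeta-o(1)\}\kappa_0$, which suffices because $\zeta$ is arbitrary. Constants may now depend on $\zeta$, $\varepsilon$ and $a$, and $p$ is taken large. Put
$$d=\lfloor\eta^{-\varepsilon/20}\rfloor,\quad J=d\Big\lfloor\frac1{2K\eta d}\Big\rfloor,\quad\omega=\eta^{-1/2}d^{-10},\quad\sigma=d^{-2},\quad\gamma=(d^2-\sigma^2)^{1/2},$$
together with $\mu=(1+\zeta)\sqrt\lambda$ and $L_1=(1-\zeta)L$. Then $d\to\infty$, and $p$ is bounded by a power of $d$. We call a quantity *negligible* if it is $O(d^{-N})$ for every $N$.

By (4.1), we have $J\asymp1/\eta$, $KJ\le p$, $\eta^{1/2}\le\eta^\varepsilon\le d^{-20}$ and $\kappa_0\ge\eta^{1/2}d^{20}/2$. Consequently,
$$\mu=O(d^{-40}),\quad\frac L\omega\le d^{-10},\quad\frac\omega{\sqrt J}=O(d^{-10}),\quad\frac{\gamma\sqrt d}{\omega\kappa_0}=O(d^{-8}),\quad\mu\kappa_0=O(\eta L). \tag{A.3}$$
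The argument has six steps.

*Step 1: The distributions.*

*Step 1.1: The index.* Choose $\kappa_1=(1-5\zeta)\kappa_0+O(1/J)$ such that $J(1+\kappa_1)/2$ is an integer. Note that $1/J=o(\kappa_0)$. Let $s\in\{-1,1\}^J$ have exactly $J(1+\kappa_1)/2$ positive entries. Define vectors in $\mathbb R^J$ by
$$\mathbf e=J^{-1/2}(1,\ldots,1)^{\rm T},\qquad b_j=\frac{(1-\kappa_1^2)^{1/2}}{(1+s_j\kappa_1)\sqrt J},\qquad\mathbf a=\mu(1-\kappa_1^2)^{1/2}\mathbf e.$$
Direct summation gives $|\mathbf b|=1$ and $\mathbf b^{\rm T}\mathbf e=(1-\kappa_1^2)^{1/2}$. Hence $\mathbf b=(1-\kappa_1^2)^{1/2}\mathbf e+\kappa_1\mathbf v$, where $\mathbf v$ is a unit vector orthogonal to $\mathbf e$. Also $b_j\asymp J^{-1/2}$.

Divide $\{1,\ldots,J\}$ into $d$ groups of equal size. Let $B$ be the $J\times d$ matrix whose columns are the group indicators, scaled to unit length. For a unit vector $w\in\mathbb R^d$, put
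$$\boldsymbol\beta=\mathbf b+(\gamma/\omega)Bw,\qquad\Delta=\mu\boldsymbol\beta-\mathbf a=\mu\kappa_1\mathbf v+(\mu\gamma/\omega)Bw.$$
Arrange the first $KJ$ predictors into blocks $\mathbf x_1,\ldots,\mathbf x_K\in\mathbb R^J$, with entries $X_{kj}$. The other predictors are irrelevant and always observed. Write $z_k=B^{\rm T}\mathbf x_k$, and define the phases
$$\theta_k=\omega\boldsymbol\beta^{\rm T}\mathbf x_k=\omega\mathbf b^{\rm T}\mathbf x_k+\gamma w^{\rm T}z_k.$$

*Step 1.2: The regression.* Since $H\ge K+1$, there are functions $y_1,\ldots,y_K$ on $\{1,\ldots,H\}$ that are centered and orthonormal under the uniform distribution. Let $\tau(t)$ be $t$ truncated to $[-2d,2d]$. With the functions of Lemma A.3, set
$$G(t)=\mu\tau(t)+\frac{L_1}\omega S(\omega t),\qquad P(Y=h\mid\mathbf x)=\frac1H\Big\{1+\sum_ky_k(h)G(\boldsymbol\beta^{\rm T}\mathbf x_k)\Big\}.$$
The function $G$ is odd and uniformly $O(d^{-10})$, so $p_h=1/H$ and Condition (1) holds. Condition (2) holds because $|\boldsymbol\beta|(\mu+L_1)\le L$.

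The Fourier series of $S'$ has no constant term, so $ES'(\theta_k)$ is negligible. The $K$ nonzero eigenvalues of $\mathbf M$ therefore equal
$$|\boldsymbol\beta|^2\{EG'(\boldsymbol\beta^{\rm T}\mathbf x_1)\}^2=\{1+o(1)\}\mu^2,$$
and Condition (3) holds.

The central subspace $\mathcal S_{s,w}$ is spanned by the $K$ copies of $\boldsymbol\beta$, one in each block. Let $\mathcal S_s$ be spanned in the same way by the copies of $\mathbf b$. Then
$$D(\mathcal S_s,\mathcal S_{s,w})\le\gamma/\omega=o(\kappa_0). \tag{A.4}$$

*Step 1.3: The mechanism.* Let $(k,j)$ denote the pattern in which only $X_{kj}$ is missing. Let $\mathbf x_l^{kj}$ be block $l$ after $X_{kj}$ has been set to zero, and put
$$\theta_l^{kj}=\omega\boldsymbol\beta^{\rm T}\mathbf x_l^{kj}=\theta_l-\mathbf 1(l=k)\,\omega\beta_jX_{kj}. \tag{A.5}$$
Define
$$Q_{kj}=1+c_jU_0(\theta_k^{kj})-\frac\omega{L_1}\sum_{l=1}^K(\Delta^{\rm T}\mathbf x_l^{kj})\,U_1(\theta_l^{kj}),\qquad c_j=\frac{(2-\eta)\Delta_j}{\eta c_*L_1\beta_j}.$$
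Pattern $(k,j)$ receives probability $\eta Q_{kj}/2$, truncated to $[0,\eta]$. The complete pattern receives the remaining probability, which is at least $1-KJ\eta\ge1/2$. As $Q_{kj}$ does not involve $X_{kj}$, Condition (4) holds. The resulting distribution $P_{s,w}$ belongs to $\mathcal P$, and its mechanism has the form stated in the theorem.

*Step 1.4: Two reference distributions.* Under $P_*$, let $\mathbf x$, $Y$ and $\boldsymbol\delta$ be independent, with $\mathbf x$ standard normal and $Y$ uniform. Each pattern $(k,j)$ has probability $\eta/2$, and the complete pattern has probability $\pi_*=1-KJ\eta/2\ge3/4$.

From now on $y_k$ stands for $y_k(Y)$. Let $P_0$ have density $1+|\mathbf a|\sum_ky_k\tau(\mathbf e^{\rm T}\mathbf x_k)$ with respect to $P_*$. This is an MCAR distribution, and it depends on neither $s$ nor $w$.

*Step 2: Averaging over the phases.*

*Step 2.1: Sizes of the terms.* Let $\mathcal E$ be the event that all the $X_{kj}$, $\mathbf e^{\rm T}\mathbf x_k$ and $\mathbf v^{\rm T}\mathbf x_k$, and all coordinates of the $z_k$, are at most $d$ in absolute value. This event does not depend on $w$, and its complement has negligible probability. We work on $\mathcal E$ throughout Steps 2 and 3.

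For fixed $(k,j)$, introduce
$$u_0=\frac{\beta_j-b_j}{\kappa_0b_j},\qquad u_l=\frac{\mu\gamma}{L_1}w^{\rm T}z_l\quad(1\le l\le K),\qquad t=\omega b_jX_{kj}.$$
By (A.3), each of $u_0,\ldots,u_K$ is a linear form in $w$ whose coefficients have absolute sum $O(d^{-8})$, and $t=O(d^{-9})$. In these terms,
$$\begin{aligned}
c_j&=\frac{(2-\eta)\mu\kappa_0}{\eta c_*L_1}\cdot\frac{u_0-s_j\kappa_1/\kappa_0}{1+\kappa_0u_0},\\
\omega\beta_jX_{kj}&=t(1+\kappa_0u_0),\qquad\mu\boldsymbol\beta^{\rm T}\mathbf x_l=\mu\mathbf b^{\rm T}\mathbf x_l+\frac{L_1}\omega u_l,\\
\frac\omega{L_1}\Delta^{\rm T}\mathbf x_l^{kj}&=\frac{\omega\mu\kappa_1}{L_1}\mathbf v^{\rm T}\mathbf x_l^{kj}+u_l-\mathbf 1(l=k)\frac{\mu\kappa_0}{L_1}tu_0.
\end{aligned} \tag{A.6}$$
The first term on the right of the last line is $O(\omega\eta d)=o(1)$, and the other two are also $o(1)$. Since $2\sqrt\lambda\,\kappa_0\le\eta L$,
$$|c_j|\le\frac{(1+\zeta)(1-5\zeta)}{(1-\zeta)^2}+o(1)\le1-2\zeta+o(1).$$
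Hence $\zeta\le Q_{kj}\le2-\zeta$. Also $|\boldsymbol\beta^{\rm T}\mathbf x_k|\le2d$, so no truncation is active on $\mathcal E$.

On $\mathcal E$, the densities of $P_0$ and $P_{s,w}$ with respect to $P_*$ are therefore $F_0$ and $\Phi=FQ$, where
$$F_0=1+\sum_ly_l\,\mathbf a^{\rm T}\mathbf x_l,\qquad F=1+\sum_ly_l\Big\{\mu\boldsymbol\beta^{\rm T}\mathbf x_l+\frac{L_1}\omega S(\theta_l)\Big\}.$$
Here $Q=Q_{kj}$ for pattern $(k,j)$, and for the complete pattern
$$Q=\pi_*^{-1}\Big(1-\frac\eta2\sum_{k,j}Q_{kj}\Big)\in[2/3,4/3].$$

*Step 2.2: The cancellation.* Now hold $(\mathbf x,Y,\boldsymbol\delta)$ and $w$ fixed. Regard $\theta=(\theta_1,\ldots,\theta_K)$ as a free variable, with $\theta_l^{kj}$ given by the last expression in (A.5). The bounds of Step 2.1 hold for every $\theta$. By Lemma A.3, $\langle Q_{kj}\rangle=1$ and
$$\frac{L_1}\omega\langle S(\theta_l)Q_{kj}\rangle=\mathbf 1(l=k)\,L_1c_jc_*\beta_jX_{kj}-\Delta^{\rm T}\mathbf x_l^{kj}=\mathbf 1(l=k)\,\frac2\eta\Delta_jX_{kj}-\Delta^{\rm T}\mathbf x_l.$$
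Since $\mu\boldsymbol\beta-\Delta=\mathbf a$, it follows that
$$\langle\Phi\rangle=F_0+\frac2\eta\,y_k\Delta_jX_{kj}\qquad\text{for pattern }(k,j). \tag{A.7}$$
For the complete pattern,
$$\pi_*\langle\Phi\rangle=F_0+\sum_ky_k\Delta^{\rm T}\mathbf x_k-\frac\eta2\sum_{k,j}\Big(F_0+\frac2\eta y_k\Delta_jX_{kj}\Big)=\pi_*F_0. \tag{A.8}$$

Put $\Psi=\Phi-\langle\Phi\rangle$. The last term of (A.7) is $O(Ld/\sqrt J)=o(1)$, and $F=1+o(1)$. Therefore
$$\zeta/2\le F_0+\Psi(\theta)\le2\qquad\text{for every }\theta. \tag{A.9}$$
Under $P_*$, the last term of (A.7) integrates to zero over the missing value $X_{kj}$. Restricting it to $\mathcal E$ changes it by a negligible amount in $L^1(P_*)$. We have thus proved the following.

(★) Let $\Psi$ be evaluated at the true phases. Then the measure on observations $O$ induced by $\mathbf 1_{\mathcal E}(F_0+\Psi)\,dP_*$ is at negligible total variation distance from the law of $O$ under $P_{s,w}$.

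*Step 3: Expansion in $w$.*

Fix an integer $N$ with $p^ad^{-N}\to0$. By (A.6), $F$ and $FQ_{kj}$ are smooth functions of $\theta$, of $(u_0,\ldots,u_K)$, and of a bounded number of bounded quantities that do not involve $w$. For $\max_l|u_l|\le1/2$, their derivatives of each order in $(\theta,u_0,\ldots,u_K)$ are bounded uniformly in $p$. For the complete pattern, $\Phi$ is a linear combination of these functions, with weights of bounded absolute sum.

Expand each such function to order $N$ in $(u_0,\ldots,u_K)$ by Taylor's theorem, and expand the coefficients in Fourier series in $\theta$. Subtracting $\langle\Phi\rangle$ removes the zero frequency. Uniformly over $\mathcal E$, $\theta$ and unit vectors $w$, we obtain
$$\Psi(\theta)=\sum_{|\alpha|\le N}\ \sum_{0<|\nu|\le d}\phi_{\alpha,\nu}\,w^\alpha\exp({\rm i}\nu^{\rm T}\theta)+O(d^{-N}). \tag{A.10}$$
Here $\alpha$ is a multi-index of length $d$ and $\nu\in\mathbb Z^K$. By the bound on the coefficients of the $u_l$ and smoothness in $\theta$, for every $r$,
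$$\sum_{|\alpha|=i}|\phi_{\alpha,\nu}|\le C_r\,d^{-8i}(1+|\nu|)^{-r},\qquad0\le i\le N. \tag{A.11}$$
This bound also justifies the omission of the frequencies $|\nu|>d$.

The coefficients $\phi_{\alpha,\nu}$ depend on $(\mathbf x,Y,\boldsymbol\delta)$ and $s$, but not on $w$. There are polynomially many of them, and each is a $K$-dimensional integral of an explicit smooth function. They can thus be computed to any inverse polynomial accuracy in polynomial time.

*Step 4: A sampler that does not know $w$.*

*Step 4.1: The proposal.* Take $K$ CLWE pairs $(Z_k,\vartheta_k)$. Draw independent $W_k\sim N(0,I_d)$, and set
$$z_k=(\gamma Z_k+\sigma W_k)/d,\qquad V_k=(\sigma Z_k-\gamma W_k)/d.$$
These vectors are independent and standard normal, and $dZ_k=\gamma z_k+\sigma V_k$. Using fresh randomness, draw $(\mathbf x,Y,\boldsymbol\delta)$ from $P_*$ conditionally on $B^{\rm T}\mathbf x_k=z_k$ for all $k$. Its marginal law is $P_*$.

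Put $\widehat\theta_k=\omega\mathbf b^{\rm T}\mathbf x_k+\vartheta_k$. In the planted case,
$$\widehat\theta_k=\theta_k+\sigma(w^{\rm T}V_k+\xi_k)\pmod{2\pi},$$
and the pairs $(V_k,\xi_k)$ are independent of $(\mathbf x,Y,\boldsymbol\delta)$. In the null case, $\widehat\theta$ is uniform and independent of $(\mathbf x,Y,\boldsymbol\delta,V_1,\ldots,V_K)$.

*Step 4.2: An unbiased estimate.* Let ${\rm He}_\alpha$ be the product Hermite polynomials. For $V\sim N(0,I_d)$ and $u\in\mathbb R^d$, they satisfy
$$E\{{\rm He}_\alpha(V)\exp({\rm i}u^{\rm T}V)\}=({\rm i}u)^\alpha\exp(-|u|^2/2).$$
Let $k(\nu)$ be the first index $k$ with $\nu_k\ne0$, and define
$$\widehat\Psi=\sum_{|\alpha|\le N}\ \sum_{0<|\nu|\le d}\phi_{\alpha,\nu}\,\frac{{\rm He}_\alpha(V_{k(\nu)})}{({\rm i}\sigma\nu_{k(\nu)})^{|\alpha|}}\exp({\rm i}\nu^{\rm T}\widehat\theta+\sigma^2|\nu|^2).$$
This is real, because the terms for $\nu$ and $-\nu$ are conjugate. Since $|w|=1$, its conditional mean given $(\mathbf x,Y,\boldsymbol\delta)$ is exactly the double sum in (A.10) in the planted case. In the null case its conditional mean is zero.

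Suppose that all coordinates of the $V_k$ are at most $d$ in absolute value. By (A.11), the terms with $|\alpha|=i\ge1$ contribute $O(d^{-8i}d^id^{2i})=o(1)$. The terms with $\alpha=0$ sum to $\Psi(\widehat\theta)+o(1)$, because $\sigma^2|\nu|^2\le d^{-2}$. By (A.9), we then have $0\le F_0+\widehat\Psi\le3$. The other values of the $V_k$ contribute negligibly to all conditional means, since $|\widehat\Psi|\le C(1+\max_k|V_k|)^N$.

*Step 4.3: Acceptance.* Reject the proposal outside $\mathcal E$. On $\mathcal E$, accept it with probability $(F_0+\widehat\Psi)/3$, truncated to $[0,1]$, and output its observed part $O$.

Given $(\mathbf x,Y,\boldsymbol\delta)$, the acceptance probability is $\mathbf 1_{\mathcal E}(F_0+\Psi)/3+O(d^{-N})$ in the planted case. It is $\mathbf 1_{\mathcal E}F_0/3+O(d^{-N})$ in the null case. By (★), uniformly over $|\psi|\le1$ and $w$,
$$3E\{\psi(O)\mathbf 1(\text{accept})\}=\begin{cases}E_{s,w}\psi(O)+O(d^{-N})&\text{in the planted case},\\E_0\psi(O)+O(d^{-N})&\text{in the null case}.\end{cases} \tag{A.12}$$
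Except with negligible probability, $nd$ trials produce at least $n$ outputs. The joint law of the first $n$ is within $O(nd^{-N})=o(1)$, in total variation, of the law of an independent sample from $P_{s,w}$ or from $P_0$, respectively. The sampler uses $s$ but not $w$, and it runs in polynomial time.

*Step 5: Proof of* (i).

Let $\widehat{\mathcal S}$ be computed from a sample from $P_0$. Let $s$ be an independent, uniformly random arrangement of its signs. By exchangeability, $E(\mathbf v\mathbf v^{\rm T})=(I-\mathbf e\mathbf e^{\rm T})/(J-1)$.

A superscript $(k)$ denotes the copy of a vector in block $k$. Let $\Pi$ project onto the orthogonal complement of ${\rm span}\{\mathbf e^{(1)},\ldots,\mathbf e^{(K)}\}$ within the sum of this space and $\widehat{\mathcal S}$. Then $\Pi$ has rank at most $K$ and is independent of $s$. The distance from $\mathbf b^{(k)}$ to $\widehat{\mathcal S}$ is at least its distance to that sum, so
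$$D^2(\widehat{\mathcal S},\mathcal S_s)=\frac1K\sum_k{\rm dist}^2(\mathbf b^{(k)},\widehat{\mathcal S})\ge\kappa_1^2\Big(1-\frac1K\sum_k|\Pi\mathbf v^{(k)}|^2\Big).$$
Moreover, $E|\Pi\mathbf v^{(k)}|^2\le K/(J-1)$. Hence there is a fixed $s$ for which $\varphi=\min\{1,D(\widehat{\mathcal S},\mathcal S_s)/\kappa_1\}$ satisfies
$$E\varphi\ge1-K/(J-1)\qquad\text{under }P_0. \tag{A.13}$$

Consider the test that runs the sampler with this $s$, computes $\widehat{\mathcal S}$ from $n$ outputs, and accepts with probability $\varphi$. Its size is polynomial in $d$. In the null case it accepts with probability $1-o(1)$.

The same must hold in the planted case. Otherwise, a subsequence of $p$ along which $d$ is strictly increasing would contradict the CLWE assumption. By Step 4, the average of $E_{s,w}\varphi$ over $w$ is therefore $1-o(1)$. By (A.4), some $w$ satisfies
$$E_{s,w}D(\widehat{\mathcal S},\mathcal S_{s,w})\ge\{1-o(1)\}\kappa_1-o(\kappa_0)=\{1-5\zeta-o(1)\}\kappa_0. \tag{A.14}$$

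*Step 6: Proof of* (ii).

We use the correlation method of Feldman et al. (2017). Answer every query $\psi$ with $E_0\psi$. The queries and the output are then independent of $(s,w)$, so we can again fix an $s$ that satisfies (A.13). It remains to show that these answers are admissible under $P_{s,w}$ for most $w$.

For one CLWE pair, the likelihood ratio of the planted law to the null law is
$$\sum_{j\in\mathbb Z}\exp\{-j^2\sigma^2/2+{\rm i}j(\vartheta-d\,w^{\rm T}Z)\}.$$
Let $\mathcal L_w$ be the likelihood ratio for $K$ pairs. Under the null law,
$$\chi(w,w')=E\{(\mathcal L_w-1)(\mathcal L_{w'}-1)\}=\Big[\sum_{j\in\mathbb Z}\exp\{-j^2\sigma^2-j^2d^2|w-w'|^2/2\}\Big]^K-1.$$
This lies in $[0,Cd^{2K}]$, and it is $O\{\exp(-d^2/2)\}$ when $|w-w'|\ge1$. For independent uniform $w$ and $w'$, we have $P(|w-w'|<1)\le\exp(-d/8)$. Thus $E\chi\le\exp(-d/9)$.

For a query $\psi$, let $\tilde\psi$ be the conditional mean of $\psi(O)\mathbf 1(\text{accept})$ given the $K$ pairs. Put $\iota(w)=E\{\tilde\psi(\mathcal L_w-1)\}$, with the expectation taken under the null law. Since $|\tilde\psi|\le1$, the Cauchy–Schwarz inequality gives
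$$E_w|\iota(w)|=E\big[\tilde\psi\,E_w\{{\rm sign}(\iota(w))(\mathcal L_w-1)\}\big]\le(E\chi)^{1/2}\le\exp(-d/18).$$
By (A.12), $E_{s,w}\psi-E_0\psi=3\iota(w)+o(p^{-a})$. By Markov's inequality, a given answer is inadmissible for a set of $w$ of probability at most $6p^a\exp(-d/18)$.

Since $d\ge\lfloor p^{\varepsilon^2/20}\rfloor$, a union bound shows that all answers are admissible with probability $1-o(1)$, over $w$ and the internal randomness of the estimator. We change any inadmissible answer to the true expectation, which alters the output with probability $o(1)$. Then (A.13) and (A.4) give (A.14), and the proof is complete. ∎
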